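# REPLACING A FAST BATTERY BY SLOW UNITS WITH HETEROGENEOUS CLOCKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two-timescale energy management pairs a slow battery, whose charging decision is held for $T$ slots, with a fast one. This work asks whether the fast battery is needed at all. A fleet of lossless slow units is considered. Each unit is updated on its own periodic clock and sees the current request when it updates. With enough capacity, the fleet can reproduce every schedule of a fast battery in real time if and only if its clocks form a connected covering of the integers. The capacity needed depends on the number of distinct periods. For a fast battery with rate $r$ and capacity at least $rT$, and for a fixed number $m\ge2$ of periods, all at least $T$, the least excess capacity is of exact order $rT^{2+1/(2^{m-1}-1)}$ as $T$ grows. About $\log_2\log_2T$ periods are necessary and sufficient for the best possible order $rT^2$. Matching orders are also obtained when a small fast buffer is kept.

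***Index Terms***— Battery emulation, multirate control, covering systems, geometry of numbers.

## 1. INTRODUCTION

Storage units differ in how often their setpoints can be revised. Gupta and Kekatos model this by a microgrid in which one battery is dispatched every $T$ slots and another in every slot [1]. Their Lyapunov scheme is shown to be feasible when the fast battery can hold $T$ slots of its full charging range. Slow units may be cheaper to install and to operate, so it is natural to ask whether several of them, running on different clocks, could do the job of the fast one.

Related work falls into three groups. The first designs controllers for prescribed clocks, either at two timescales [1], [2], or with staggered input updates [3]. The second asks which battery a collection of devices can emulate [4], [5], [6]. There the devices are controlled at least as often as the emulated battery. The third group studies the recovery of a signal from moving averages of several widths. Bezout identities yield exact inverses [7], coprime widths make the inversion stable [8], and the estimation error is tied to Diophantine approximation [9], [10]. These works supply useful tools, but do not address causal synthesis by devices with bounded states.

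This work treats the clocks as design variables, assuming lossless units and exact tracking of every request. Proposition 1 characterizes the clocks that can replace a fast battery. Proposition 2 determines the optimal excess capacity for large $T$, up to a factor depending only on the number of periods, provided the fast battery lasts at least $T$ slots at full rate. One period never suffices, while two, three, and four periods cost of order $rT^3$, $rT^{7/3}$, and $rT^{15/7}$. Proposition 3 shows that a doubly logarithmic number of periods is as good, up to a constant, as letting each unit choose its own update times at least $T$ slots apart. The upper bounds are attained by explicit causal filters. The lower bounds cover nonlinear controllers, even those knowing the whole request. No earlier version of these results is known to the author.

## 2. FLEET MODELING

Time is divided into slots $t=0,1,\ldots$ The battery to be replaced, termed the *reference*, is the fast battery of [1] with capacity $C>0$ and a symmetric rate limit $r>0$. Its state of charge (SoC) $e_t$ and charge $b_t$ satisfy

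$$e_{t+1}=e_t+b_t,\qquad 0\le e_t\le C,\qquad |b_t|\le r \tag{1}$$

for a known $e_0$. Any sequence $\{b_t\}$ obeying (1) is a *request*.

The fleet has finitely many slow units. Unit $i$ has capacity $\bar S^i$ and a *clock* $\mathcal T_i:=o_i+T_i\mathbb Z$, with integer offset $o_i$ and integer period $T_i\ge1$. Its SoC $S_t^i$ and per-slot charge $B_t^i$ satisfy

$$S^i_{t+1}=S^i_t+B^i_t \tag{2a}$$

$$0\le S^i_t\le\bar S^i \tag{2b}$$

$$B^i_t=B^i_{t-1}\quad\text{for } t\ge1,\ t\notin\mathcal T_i. \tag{2c}$$

From the first update on, (2) implies $|B_t^i|\le\bar S^i/T_i$. Units are assumed to be rated for this power, that is, for one full charge per period.

The fleet may also include a fast *buffer* with SoC $s_t\in[0,\bar s]$. Setting $\bar s=0$ removes all fast storage. A request is served if

$$\sum_iB_t^i+s_{t+1}-s_t=b_t\quad\text{for all } t. \tag{3}$$

The fleet *emulates* the reference if, from fixed initial SoCs, it serves every request with the decisions of slot $t$ depending only on $b_0,\ldots,b_t$. Substituting such a fleet for the fast battery of [1] leaves all exchanges with the main grid unchanged. Every energy management policy then keeps its cost.

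In [1], the slow decision is taken before the current slot is observed. That timing can be accommodated by serving the request with a one-slot delay and enlarging the buffer by $2r$ to hold $e_t-e_{t-1}$.

## 3. PROBLEM FORMULATION

Define the *excess capacity* $W:=\sum_i\bar S^i-C$. Given a minimum period $T$, the sizing task is

$$\begin{aligned}W_m:=\inf\ \ &W\\ \text{over}\ \ &\text{fleets emulating (1) with buffer capacity }\bar s\\ \text{s.to}\ \ &T_i\ge T\text{ for all }i,\ \text{ with at most } m \text{ distinct periods.}\end{aligned}\tag{4}$$

Its solution will be expressed through

$$\rho:=\frac{rT}{r+\bar s},\qquad \alpha_m:=\frac1{1-2^{1-m}}=1+\frac1{2^{m-1}-1}\quad(m\ge2).$$

Note that $\rho=T$ when there is no buffer. A feasible fleet is designed next for $m\ge2$ and $\rho\ge13$. The design splits the reference SoC into dyadic timescales, as in a Laplacian pyramid [11]. Each timescale is then produced by two groups of units with different periods.

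Set $e_t:=e_0$ for $t<0$, and let $z$ denote the one-slot delay. Polynomials in $z$ are causal filters, and $\|f\|_1$ is the sum of the absolute coefficients of $f$. For integers $\ell\ge1$, define the polynomials

$$D_\ell:=1-z^\ell,\qquad h_\ell:=(D_\ell/D_1)^2,\qquad L_\ell:=\ell^{-2}h_\ell\,(1+c_\ell D_\ell)$$

where $c_\ell:=1-1/\ell$. By (1), it holds that $|(D_\ell e)_t|\le r\ell$.

Let $n$ be the power of two in $[T,2T)$. Let $\ell_0$ be the largest power of two with $4r(\ell_0-1)\le\bar s$. Then $T/(8\rho)<\ell_0\le T/\rho$, so that $n=2^J\ell_0$ with $1<2^J<16\rho$. Telescoping gives

$$1=(1-L_{\ell_0})+\sum_{\ell\in\{\ell_0,2\ell_0,\ldots,n/2\}}(L_\ell-L_{2\ell})+L_n. \tag{5}$$

The scales in (5) are divided into groups. Set

$$\gamma:=\left\lceil\frac{J}{2^{m-1}-1}\right\rceil,\qquad k_j:=(2^{j-1}-1)\gamma+j-1. \tag{6}$$

For $j=1,\ldots,m-1$, group $\mathcal L_j$ consists of the scales $2^k\ell_0$ with $k_j\le k<\min\{k_{j+1},J\}$. Because $k_1=0$ and $k_m\ge J$, every scale lies in exactly one group. Empty groups are discarded. Similar doubly exponential grids are used for batched bandits [12].

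Let $\beta_j:=2^{k_j}\ell_0\le n/2$ be the smallest scale in $\mathcal L_j$. The periods of the fleet are

$$P_0:=n,\qquad P_j:=n+\beta_j.$$

*Bank* $j$ comprises $P_j$ units of period $P_j$, one for each offset. There are fewer than $3mT$ units in total.

For $\ell\in\mathcal L_j$, write $A:=\ell/\beta_j$, $U:=D_{AP_j}$, and $V:=z^\ell D_{An}$. Define the polynomials

$$\begin{aligned}\phi_\ell&:=\tfrac14\left[c_{2\ell}(7+4z^\ell+z^{2\ell})-1\right]\\ f_\ell&:=\ell^{-2}\phi_\ell\,(U/D_{P_j})^2\,(U-3V)\\ g_\ell&:=\ell^{-2}\phi_\ell\,(V/D_n)^2\,(3U-V).\end{aligned}\tag{7}$$

The banks are driven by the signals

$$y^0:=n^{-2}(1+c_nD_n)e+\sum_{j\ge1}\sum_{\ell\in\mathcal L_j}g_\ell D_\ell e,\qquad y^j:=\sum_{\ell\in\mathcal L_j}f_\ell D_\ell e. \tag{8}$$

Let $[\underline y^j,\bar y^j]$ be the smallest closed interval containing $y_t^j$ for all slots and requests.

---

**Algorithm 1** Multi-Clock Battery Emulation

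1. Give each unit of bank $j$ the capacity $P_j(\bar y^j-\underline y^j)$. Start it idle at SoC $P_j(y_0^j-\underline y^j)$.
2. Start the buffer at $s_0=2r(\ell_0-1)$.
3. **for** $t=0,1,2,\ldots$ **do**
4. &emsp;Observe $b_t$. Compute $e_{t+1}$, and every $y^j_{t+1}$ from (8).
5. &emsp;In each bank $j$, set the charge of the unit whose clock contains $t$ to $y^j_{t+1}-y^j_{t+1-P_j}$.
6. &emsp;Move the buffer to $s_{t+1}=2r(\ell_0-1)+((1-L_{\ell_0})e)_{t+1}$.
7. **end for**

---

## 4. ALGORITHM PERFORMANCE

Feasibility is settled first, for arbitrary clocks. Call two units *adjacent* if their clocks intersect.

**Proposition 1.** *Let $\bar s=0$ and fix the clocks. There exist finite capacities for which the fleet emulates the reference if and only if (a) the clocks cover $\mathbb Z$, and (b) the adjacency graph is connected.*

*Proof of Prop. 1.* Let $M$ be the least common multiple of the periods. If (a) fails, some slot $t\ge1$ lies in no clock, and (3) forces $b_t=b_{t-1}$. A request that is nonzero only in slot $t$ cannot be served.

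If (b) fails, let $\mathcal K$ be a connected component, and $\mathcal U$ the union of its clocks. The set $\mathcal U$ is nonempty, $M$-periodic, and different from $\mathbb Z$. Only units of $\mathcal K$ update on $\mathcal U$, and they update nowhere else. Hence

$$\sum_{i\in\mathcal K}(B^i_t-B^i_{t-1})=\mathbf 1_{\mathcal U}(t)\,(e_{t+1}-2e_t+e_{t-1}).$$

Take a request with $e_t=\epsilon\mathbf 1_{\mathcal U}(t)$ for all large $t$, where $\epsilon:=\min\{r,C\}$. The right-hand side is eventually nonpositive, and it is at most $-\epsilon$ at least once every $M$ slots. Thus $\sum_{i\in\mathcal K}B_t^i\to-\infty$, which contradicts $|B_t^i|\le\bar S^i$.

Suppose now that (a) and (b) hold, and fix $t$. Using (a), assign the numbers $1,-2,1$ to units that update in slots $t,t+1,t+2$, respectively. This defines finitely supported sequences $d^i$ on $\mathcal T_i\cap[t,\infty)$. Their moments $\mu_i:=\sum_vd^i_v\,(1,v)\in\mathbb R^2$ add up to zero.

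Choose a spanning tree of the graph, and a leaf $i$ with neighbor $i'$. Their clocks share two slots $v'>v\ge t$. The vectors $(1,v)$ and $(1,v')$ span $\mathbb R^2$, so some sequence supported on $\{v,v'\}$ has moment $\mu_i$. Subtract it from $d^i$, add it to $d^{i'}$, and delete the leaf. Repeating this step makes all moments zero, while preserving $\sum_id^i$.

Define $X_u^{i,t}:=\sum_v\max\{u-v,0\}\,d_v^i$. Its second difference in $u$ is $d^i$, so its slope changes only on $\mathcal T_i$. It vanishes for $u\le t$, and also for large $u$ since $\mu_i=0$. Moreover, $\sum_iX_u^{i,t}$ equals one at $u=t+1$ and zero elsewhere. Construct these sequences for $0\le t<M$, extend them to all $t\ge0$ by shifts of $M$, and set

$$S_u^i:=S_0^i+\sum_{t\ge0}(e_{t+1}-e_0)X_u^{i,t}.$$

This rule is causal and satisfies (2c) and (3). The sum is bounded uniformly over slots and requests, so (2b) holds for suitable $S_0^i$ and $\bar S^i$. $\square$

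Two consequences for $\bar s=0$ follow. First, the smallest emulating fleet with periods at least $T\ge2$ has exactly $T+1$ units. With at most $T$ units, counting densities shows that a covering consists of $T$ disjoint clocks, which violates (b). On the other hand, a full bank of period $T$ and one unit of period $T+1$ satisfy (a) and (b). Second, if no two units share a period, some period must be at most $616000$. This is because every covering system with distinct moduli has a modulus that small [13].

The main result bounds the optimal value of (4) from both sides.

**Proposition 2.** *Assume $C\ge rT$ and $\rho\ge13$. Then $W_1=\infty$, and for every $m\ge2$*

$$\frac1{2\pi^3}\left(\frac{\rho}{4\pi m^m}\right)^{\alpha_m}-1\ \le\ \frac{W_m}{rT}\ \le\ 2500\,(16\rho)^{\alpha_m}. \tag{9}$$

*Hence $W_m=\Theta(rT\rho^{\alpha_m})$ for fixed $m\ge2$ as $\rho\to\infty$. Algorithm 1 meets the upper bound with a buffer rate of at most $4r$. The lower bound holds even if the whole request is revealed once the initial SoCs are fixed.*

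The assumption $C\ge rT$ is weaker than the condition $C\ge2rT$ used in [1, Prop. 1]. The proof relies on four lemmas, of which the first two concern Alg. 1.

**Lemma 1.** *Under Alg. 1, the units of bank $j$ satisfy (2). Their total charge in slot $t$ is $(D_1h_{P_j}y^j)_{t+1}$.*

*Proof.* Drop the index $j$, and note that $y_t=y_0$ for $t\le0$. By induction over its updates, a unit updating in slot $t$ has SoC $P(y_{t+1-P}-\underline y)$. This value is within capacity, and the SoC is affine between updates. The total charge in slot $t$ is the sum of the last $P$ decisions,

$$\sum_{k=0}^{P-1}(D_Py)_{t+1-k}=\big((D_P^2/D_1)\,y\big)_{t+1}=(D_1h_Py)_{t+1}.$$

The terms with $k>t$ vanish, matching the units that are still idle. $\square$

The next lemma starts from the fact that a short window is the difference of two long ones, which also underlies [8].

**Lemma 2.** *For $\ell\in\mathcal L_j$, it holds that $L_\ell-L_{2\ell}=(h_{P_j}f_\ell+h_ng_\ell)D_\ell$. Moreover, $\|f_\ell\|_1$ and $\|g_\ell\|_1$ are at most $24/\beta_j^2$.*

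*Proof.* Write $x:=D_\ell$ and $c:=c_{2\ell}$. Since $D_{2\ell}=x(2-x)$ and $c_\ell=2c-1$,

$$\begin{aligned}\ell^2D_1^2(L_\ell-L_{2\ell})&=x^2+(2c-1)x^3-\tfrac14x^2(2-x)^2-\tfrac c4x^3(2-x)^3\\&=\tfrac14x^4\left[c(12-6x+x^2)-1\right]=x^4\phi_\ell.\end{aligned}$$

Because $AP_j=An+\ell$, we have $x=U-V$. Therefore

$$x^3=U^2(U-3V)+V^2(3U-V).$$

Substituting this and dividing by $\ell^2D_1^2$ proves the identity. The norm bounds follow from (7), since $\|\phi_\ell\|_1\le3$, $\|U/D_{P_j}\|_1=\|V/D_n\|_1=A$, and $\|U\|_1=\|V\|_1=2$. $\square$

The lower bounds come from requests that oscillate near the empty state. To cover adaptive clocks too, call a fleet *free* if (2c) is replaced by the following rule: any two slots in which a unit changes its charge are at least $T$ apart. These slots may depend on the request.

**Lemma 3.** *Suppose a fleet serves every request from fixed initial SoCs. Let $0<\theta<1/2$ and $a>0$ satisfy $2a\le C$ and $2a\sin\pi\theta\le r$. Then*

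$$\frac{a-\bar s}{2}\le F\cdot(a+\bar s+W),\qquad F:=\max_i\frac{\sin^2(\pi T_i\theta)}{T_i^2\sin^2(\pi\theta)}. \tag{10}$$

*For a free fleet, the same holds with $F:=(T\sin\pi\theta)^{-2}$.*

*Proof.* By (3), $\sum_iS_t^i+s_t=e_t+\kappa$, where $\kappa$ depends only on the initial SoCs. A request that fills the reference shows that $\kappa\le W+\bar s$.

Consider a request that empties the reference by some slot $t_0$ and then follows $e_t=a(1-\cos2\pi\theta(t-t_0))$. It obeys (1) by the assumptions on $a$. For a bounded sequence $x$, let

$$\hat x(\omega):=\lim_H\frac1H\sum_{t=0}^{H-1}x_t\exp(-2\pi\mathrm i\omega t).$$

The limit is taken along a sequence of horizons on which the finitely many averages used below converge. We have $\hat e(0)=a$ and $|\hat e(\theta)|=a/2$. Also $|\hat s(\theta)|\le\bar s/2$, because $|s_t-\bar s/2|\le\bar s/2$. Hence

$$\sum_i|\hat S^i(\theta)|\ge\frac{a-\bar s}2,\qquad\sum_i\hat S^i(0)\le a+\bar s+W.$$

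It remains to show that $|\hat S^i(\theta)|\le F\hat S^i(0)$. Two cases are distinguished.

(C1) Unit $i$ has a periodic clock. After its first update, $S^i$ is the convolution of the nonnegative sequence $R_t:=S_t^i\mathbf 1_{\mathcal T_i}(t)$ with the triangle $\max\{1-|t|/T_i,0\}$. The triangle has Fourier transform $\sin^2(\pi T_i\theta)/(T_i\sin^2\pi\theta)$ at $\theta$, and $T_i$ at zero. The claim follows from $|\hat R(\theta)|\le\hat R(0)$.

(C2) The fleet is free. Split $[0,H]$ into the maximal intervals on which $S^i$ is affine. Each interval other than the first and last has some length $g\ge T$. If its endpoint values are $S',S''\ge0$, its slope has magnitude at most

$$\frac{S'+S''}g\le\frac2{T^2}\cdot\frac{g(S'+S'')}2.$$

The last factor is the area under $S^i$ on that interval. The first and last slopes have magnitude at most $\bar S^i$. Each slope enters at most two changes of the charge, so

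$$\sum_{t=1}^{H-1}|B^i_t-B^i_{t-1}|\le\frac4{T^2}\sum_{t=0}^{H-1}S_t^i+O(1).$$

The sequence $B_t^i-B_{t-1}^i$ is the second difference of $S^i$. Its coefficient at $\theta$ therefore has modulus $4\sin^2(\pi\theta)|\hat S^i(\theta)|$. Dividing by $H$ and passing to the limit proves the claim. $\square$

By (10), a frequency is costly if every $T_i\theta$ is nearly an integer. The last lemma shows that such frequencies cannot be avoided. Let $\langle x\rangle$ denote the distance from $x$ to $\mathbb Z$.

**Lemma 4.** *Let $m\ge2$, $x\in\mathbb R^{m-1}$, $Q\ge1$, and $\eta>0$. If $\max_k\langle qx_k\rangle^2\ge\eta q$ for all integers $1\le q\le Q$, then $1/\eta\ge(Q/m^m)^{\alpha_m}$.*

*Proof.* Taking $q=1$ shows $\eta\le1/4$. On pairs $(q,p)\in\mathbb R\times\mathbb R^{m-1}$, define the norm

$$\nu(q,p):=\max\left\{\sqrt{\eta/Q}\,|q|,\ \|qx-p\|_\infty\right\}.$$

Every integer pair satisfies

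$$\eta|q|\le\nu(q,p)^2. \tag{11}$$

For $|q|\le Q$ this follows from the hypothesis, and for $|q|>Q$ from the first term of $\nu$.

Let $\lambda_1\le\cdots\le\lambda_m$ be the successive minima of $\nu$ on $\mathbb Z^m$, attained by linearly independent integer pairs $(q_i,p_i)$. Set $\Pi_j:=\lambda_1\cdots\lambda_j$ and $\Pi_0:=1$. Minkowski's second theorem states that $\Pi_m$ times the volume of the unit ball is at most $2^m$ [14, Ch. VIII]. That volume is $2^m\sqrt{Q/\eta}$, so

$$\Pi_m^2\le\eta/Q. \tag{12}$$

It is shown next that

$$\lambda_j\Pi_j\ge j^{-j/2}\eta,\qquad j=1,\ldots,m. \tag{13}$$

If $q_1=\cdots=q_j=0$, then $\lambda_1\ge1$ and (13) is immediate. Otherwise, the rank-$j$ matrix with rows $(q_i,p_i)$, $i\le j$, has a nonsingular $j\times j$ submatrix containing its first column. Its determinant is a nonzero integer.

In the other columns of this submatrix, replace each entry $p_{ik}$ by $q_ix_k-p_{ik}$. This preserves the absolute value of the determinant. Then multiply the first column by $\eta/\lambda_j$. By (11), all entries of row $i$ now have magnitude at most $\lambda_i$. Hadamard's inequality gives $\eta/\lambda_j\le j^{j/2}\Pi_j$, which is (13).

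Inequality (13) reads $\Pi_j^2\ge j^{-j/2}\eta\,\Pi_{j-1}$. By induction, $\Pi_j\ge j^{-j/2}\eta^{1-2^{-j}}$. Combining the case $j=m$ with (12) yields $\eta^{1-2^{1-m}}\le m^m/Q$, as claimed. $\square$

*Proof of Prop. 2.* Consider first the upper bound. From (5), (8), and Lemma 2,

$$e=(1-L_{\ell_0})e+\sum_{j\ge0}h_{P_j}y^j.$$

Applying $D_1$ and using Lemma 1 shows that Alg. 1 satisfies (2) and (3).

The filter $\ell^{-2}h_\ell$ has nonnegative coefficients summing to one, with mean delay $\ell-1$. Thus

$$|((1-L_\ell)e)_t|\le r(\ell-1)+c_\ell r\ell=2r(\ell-1).$$

It follows that $0\le s_t\le4r(\ell_0-1)\le\bar s$. The buffer rate is at most $r\|1-L_{\ell_0}\|_1\le4r$.

The total slow capacity is $\sum_jP_j^2(\bar y^j-\underline y^j)$. The first term of $y^0$ contributes at most $C+2rn$ to it. By Lemma 2, a scale $\ell\in\mathcal L_j$ adds a signal of magnitude at most $24r\ell/\beta_j^2$ to each of $y^0$ and $y^j$. Since $n^2+P_j^2\le13n^2/4$,

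$$W\le2rn+156\,rn^2\sum_{j\ge1}\sum_{\ell\in\mathcal L_j}\frac{\ell}{\beta_j^2}. \tag{14}$$

The inner sum is at most $2^{k_{j+1}-2k_j}/\ell_0$, and (6) gives $k_{j+1}-2k_j=\gamma+2-j$. The double sum is therefore at most $2^{\gamma+2}/\ell_0$. Using $J+\gamma\le1+J\alpha_m$, $n<2T$, and $2^J<16\rho$,

$$W\le2rn+624\,rn\,2^{J+\gamma}\le1250\,rn\,2^{J\alpha_m}\le2500\,rT(16\rho)^{\alpha_m}.$$

For the lower bound, take any fleet with at most $m$ periods, all at least $T$, that serves every request. List its periods as $\tau_0\le\cdots\le\tau_{m-1}$, repeating one if needed. Let $Q:=\rho/(4\pi)>1$. For an integer $1\le q\le Q$, set

$$\theta:=\frac q{\tau_0},\qquad a:=\frac{rT}{2\pi q},\qquad\delta_q:=\max_k\left\langle\frac{q\tau_k}{\tau_0}\right\rangle.$$

Lemma 3 applies, because $\theta\le1/(4\pi)$, $2a\le rT\le C$, and $2a\pi\theta\le r$. Moreover, $a\ge2(r+\bar s)$, so that $(a-\bar s)/2\ge a/4$ and $a+\bar s\le rT$.

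From $\sin\pi\theta\ge2\theta$ and $\tau_k\theta\ge q$, we get $F\le\pi^2\delta_q^2/(4q^2)$. Inequality (10) now gives

$$\delta_q^2\,(W+rT)\ge\frac{rT}{2\pi^3}\,q,\qquad1\le q\le Q.$$

For $m=1$ this is impossible, since $\delta_q=0$. For $m\ge2$ it implies $W+rT>0$. Applying Lemma 4 with $x_k=\tau_k/\tau_0$ and $\eta=rT/(2\pi^3(W+rT))$ yields the lower bound in (9). Causality was not used. $\square$

The exponent $\alpha_m$ decreases to one. The final result shows that adaptive update times cannot go below this limit, and counts the periods needed to reach it.

**Proposition 3.** *Assume $C\ge rT$ and $\rho\ge13$.*

*(a) Every free fleet emulating the reference has $W\ge rT\left(\frac{\rho}{8\pi^2}-1\right)$. This includes all fleets feasible for (4).*

*(b) If $m\ge\log_2\log_2\rho+3$, then $W_m\le80000\,rT\rho$.*

*(c) For fixed $K\ge1$, the bound $W_m\le KrT\rho$ requires $m\ge(1-o(1))\log_2\log_2\rho$ as $\rho\to\infty$.*

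*Proof of Prop. 3.* For (a), apply Lemma 3 with $\theta=\rho/(4\pi T)$ and $a=2rT/\rho=2(r+\bar s)$. Here $2a\le C$, $2a\pi\theta=r$, and $F\le4\pi^2/\rho^2$. As before, (10) gives $a/4\le F\cdot(W+rT)$, and the claim follows.

Under the assumption of (b), we have $2^{m-1}-1\ge4\log_2\rho-1\ge\log_2(16\rho)$. Hence $(16\rho)^{\alpha_m}\le32\rho$, and (9) applies.

For (c), note that $m\ge2$ because $W_1=\infty$. The lower bound in (9) and $\alpha_m\le2$ imply $\rho^{\alpha_m-1}\le64\pi^5Km^{2m}$. Therefore

$$\log_2\rho\le2^m\log_2\left(64\pi^5Km^{2m}\right).$$

Taking logarithms gives $\log_2\log_2\rho\le m+O(\log m)$ for fixed $K$, which proves (c). $\square$

## 5. NUMERICAL EXAMPLES

The following examples are direct calculations; no simulations are reported. Table 1 shows the construction of Prop. 1 for three units. The request is $b_0=3$, $b_1=-3$, and zero afterwards. No unit updates in two consecutive slots, yet the columns add up to the request. Each row sums to zero, so every unit returns to its initial SoC.

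**Table 1.** Charges of three slow units serving a fast pulse.

| Clock | $t=0$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $2\mathbb Z$ | −2 | −2 | 1 | 1 | 1 | 1 | 0 | 0 | 0 |
| $1+2\mathbb Z$ | 0 | −6 | −6 | 2 | 2 | 2 | 2 | 2 | 2 |
| $3\mathbb Z$ | 5 | 5 | 5 | −3 | −3 | −3 | −2 | −2 | −2 |
| Total | 3 | −3 | 0 | 0 | 0 | 0 | 0 | 0 | 0 |

For $T=128$ and $\bar s=0$, Alg. 1 selects the periods $\{128,129\}$, $\{128,129,144\}$, and $\{128,129,132,160\}$ for $m=2,3,4$. The double sum in (14) falls from $127$ to about $15.4$ and $4.8$.

The fast battery tested in [1] has 84 kWh and 10 kW with five-minute slots, so $r=5/6$ kWh. By Prop. 1, it can be replaced by units updated every 60 or 65 minutes, with no buffer. Lemma 3 with $\theta=1/12$ and $a=r/(2\sin(\pi/12))$ gives $F=1/169$. Every such fleet therefore needs $W\ge83.5\,a>134$ kWh of excess capacity.

The constants in (9) have not been optimized and are too loose for sizing at small $T$. The units also exchange energy with one another, so the constructions rely on the lossless model. The effect of conversion losses is not settled here.
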